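\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\pl}{\mathsf{pl}}

\title{On the exact conformal prediction region of a quadratic non-conformity measure: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Full conformal prediction defines its prediction region by one test for each candidate response, so the region seldom has a closed form. Hong and Nasreddine (2025) introduced a quadratic-polynomial non-conformity measure whose region is an explicit interval of any of three chosen shapes. They treat the shapes separately, and their bounded case needs a data-dependent condition on a parameter and an argument about nested intervals. This article derives all three shapes from one identity, with a proof of a few lines that holds for all parameter values and cites no other result. The endpoints printed in the original statements contain errors. We exhibit these errors and prove the statements with the correct endpoints.
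\end{abstract}

\section{Introduction}

\subsection{Conformal prediction and the quadratic non-conformity measure}

In a regression problem, we observe $Z^n=\{Z_1,\ldots,Z_n\}$, where $Z_i=(X_i,Y_i)\in\mathbb{R}^p\times\mathbb{R}$, together with a new feature $X_{n+1}$, and we wish to predict $Y_{n+1}$. Full conformal prediction (Vovk et al.\ 2005) starts from a \emph{non-conformity measure} $M(B,z)$, a real-valued function of a bag $B$ of observations and one further observation $z$. To test a candidate $y$, set $Z_{n+1}=(X_{n+1},y)$ and compute the scores
\[
\mu_i=M(\{Z_1,\ldots,Z_{n+1}\}\setminus\{Z_i\},\,Z_i),\quad i=1,\ldots,n+1.
\]
The \emph{plausibility} of $y$ is $\pl(y)=(n+1)^{-1}\sum_{i=1}^{n+1}1\{\mu_i\geq\mu_{n+1}\}$. For $0<\alpha<1$, put
\[
k=\lfloor (n+1)\alpha\rfloor,\qquad r=n+1-k.
\]
The $100(1-\alpha)\%$ conformal prediction region is $C_\alpha=\{y:\pl(y)>k/(n+1)\}$. The last term of the sum defining $\pl(y)$ is always $1$, so this definition reads
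\begin{equation}
\label{eq:region}
y\in C_\alpha\iff \mu_i\geq\mu_{n+1}\ \text{ for at least $k$ of the indices $i=1,\ldots,n$}.
\end{equation}
If $k=0$, then $C_\alpha=\mathbb{R}$, so we assume $k\geq1$. We write $c_{(1)}\leq\cdots\leq c_{(n)}$ for the ordered values of a list $c_1,\ldots,c_n$. Thus $c_{(r)}$ is its $k$-th largest entry.

Let $s(x)$ be the sum of the coordinates of $x\in\mathbb{R}^p$, and let $S_i=s(X_i)$. Hong and Nasreddine (2025), henceforth HN, proposed the measure
\begin{equation}
\label{eq:M}
M(B,(x,y))=\beta_2y^2+\beta_1y+\gamma s(x)+\sum_{(x',y')\in B}\bigl(\eta y'-\delta s(x')\bigr),
\end{equation}
with real parameters $\beta_2,\beta_1,\gamma,\delta,\eta$. Their main result, stated in three parts as their Theorems~3--5, is that suitable parameters make $C_\alpha$ a half-line bounded above, a half-line bounded below, or a bounded interval, with endpoints given exactly by order statistics.

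\subsection{Extant approaches to determining the region}

Two lines of earlier work are relevant here.

The first solves each of the $n$ inequalities $\mu_i\geq\mu_{n+1}$ for $y$ and then studies how the $n$ solution sets overlap. Vovk et al.\ (2005, Section~2.3) handled ridge regression in this way. Hong (2026a) did the same for one linear member of the family (\ref{eq:M}), and Ashouritaklimi et al.\ (2026) use such solution sets for Bayes-assisted scores. HN's proof, the only one of their result that we know, is also of this kind. It expands the scores and solves the inequalities for the first shape, leaves the second to analogy, and starts afresh for the third. In that case it restricts $\delta$ so that $n$ square roots exist, forms $n$ intervals, arranges them in a chain, and counts the intervals that contain $y$.

The second line of work concerns scores that do not depend on the bag. The region is then the set where the score is at most one order statistic. This is the standard description of split conformal prediction (Papadopoulos et al.\ 2002; Lei et al.\ 2018), which is itself a special case of full conformal prediction (Angelopoulos et al.\ 2024, Section~3.4). It does not apply to (\ref{eq:M}) as written, because that measure depends on the bag and each $\mu_i$ may move with $y$.

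\subsection{Our contributions}

We show that the second approach suffices. Up to a term shared by all $n+1$ scores, (\ref{eq:M}) is a score that does not depend on the bag. We can therefore count first and solve a single inequality afterwards. This removes the separate score calculations, the $n$ solution sets, the chain of intervals, and the condition on $\delta$. It also determines $C_\alpha$ for every value of the five parameters.

Neither ingredient is new. Restoring the omitted term of a leave-one-out sum is used by Shafer and Vovk (2008, Section~4) for the distance to an average, and by Hong (2026a, proof of Theorem~2) for his linear measure. The same cancellation is implicit in HN's algebra. The order-statistic step is the standard one just described. Our contribution is to apply these two steps to the whole family before anything is solved for $y$, and to correct the resulting formulas. We also replace the proof of HN's Theorem~6, on shortest mean length, by a rescaling.

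Section~2 shows what must be corrected in HN's statements. Section~3 contains the proofs and does not depend on Section~2. Section~4 gives a numerical illustration, and Section~5 concludes. The Appendix treats unsupervised learning.

\section{Corrections to the three statements}

No proof of HN's Theorems~3--5 exactly as printed is possible. One small reason is that they give open intervals, whereas the weak inequality in (\ref{eq:region}) includes the finite endpoints. The values of the endpoints also need correction. HN use the ranks
\[
r_1=\min\{n,\lfloor(n+1)(1-\alpha)\rfloor+1\},\qquad r_2=\lceil(n+1)\alpha\rceil,\qquad r_3=k.
\]
In the next three examples, $p=1$, $n=4$, $\alpha=2/5$, and $(X_i,Y_i)=(0,i)$ for $i=1,\ldots,4$. Hence $k=r_2=2$, $r=3$, and $r_1=4$. All scores are computed directly from (\ref{eq:M}).

\begin{example}
\label{ex:a}
For $\beta_2=0$, $\beta_1=1$, and $\eta<1$, HN's Theorem~3 gives $(-\infty,a_{(r_1)})$ with $a_i=Y_i+\frac{\gamma+\delta}{1-\eta}(S_i-S_{n+1})$. If $\gamma=\delta=\eta=0$ and $X_5=0$, this is $(-\infty,4)$. But $y=3.5$ yields $(\mu_1,\ldots,\mu_5)=(1,2,3,4,3.5)$, so $3.5\notin C_\alpha$. The correct rank is $r$, which equals $r_1$ unless $(n+1)\alpha$ is an integer greater than $1$.
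\end{example}

\begin{example}
\label{ex:b}
For $\beta_2=0$, $\beta_1=-1$, and $\eta>1$, HN's Theorem~4 gives $(a_{(r_2)},\infty)$ with $a_i=Y_i+\frac{\gamma+\delta}{\eta-1}(S_i-S_{n+1})$. If $\gamma=3$, $\delta=0$, $\eta=2$, and $X_5=1$, this is $(-1,\infty)$. But $y=0$ yields the scores $(17,14,11,8,23)$, so $0\notin C_\alpha$. The denominator $\eta-1$ should be $-(1+\eta)$. Also, the correct rank is $k$, which equals $r_2$ only when $(n+1)\alpha$ is an integer.
\end{example}

\begin{example}
\label{ex:c}
For $\beta_2=1$, $\beta_1=\eta=0$, $\gamma=-1$, and $\delta$ in a data-dependent range, HN's Theorem~5 gives $(-a_{(k)},a_{(r)})$ with $a_i=\sqrt{Y_i^2+(1-\delta)(S_{n+1}-S_i)}$. Take $X_5=0$ and $\delta=1$, the value HN suggest when all the $S_i$ agree. Their interval is $(-2,3)$. But $y=-2.5$ yields the scores $(1,4,9,16,6.25)$, so $-2.5\in C_\alpha$. The left endpoint should be $-a_{(r)}$. The error arises because the intervals $(-a_{(n-i+1)},a_{(i)})$ in their proof are not nested in general.
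\end{example}

\section{Proposed proof}

Parts (a)--(c) of the next theorem are HN's Theorems~3--5 with these corrections. Each part covers every parameter value that HN allow. The data are arbitrary, and ties are permitted.

\begin{thm}
\label{thm:main}
Let $0<\alpha<1$ and $k\geq1$, and let $M$ be given by (\ref{eq:M}) with any real parameters. Put
\[
q(y)=\beta_2y^2+(\beta_1-\eta)y,\qquad c_i=q(Y_i)+(\gamma+\delta)(S_i-S_{n+1}),\quad i=1,\ldots,n.
\]
Then
\begin{equation}
\label{eq:main}
C_\alpha=\{y: q(y)\leq c_{(r)}\}.
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] If $\beta_2=0$, $\beta_1=1$, and $\eta<1$, then $C_\alpha=(-\infty,a_{(r)}]$, where $a_i=Y_i+\frac{\gamma+\delta}{1-\eta}(S_i-S_{n+1})$.
\item[(b)] If $\beta_2=0$, $\beta_1=-1$, and $\eta>-1$, then $C_\alpha=[a_{(k)},\infty)$, where $a_i=Y_i-\frac{\gamma+\delta}{1+\eta}(S_i-S_{n+1})$.
\item[(c)] If $\beta_2=1$ and $\beta_1=\eta=0$, then $C_\alpha=\bigl[-\sqrt{c_{(r)}},\sqrt{c_{(r)}}\,\bigr]$, read as the empty set if $c_{(r)}<0$.
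\end{enumerate}
\end{thm}

\begin{proof}
Fix a candidate $y$, write $Y_{n+1}=y$, and let $T=\sum_{j=1}^{n+1}(\eta Y_j-\delta S_j)$. The sum over the bag in $\mu_i$ is $T$ minus its $i$-th term, so
\begin{equation}
\label{eq:identity}
\mu_i=T+q(Y_i)+(\gamma+\delta)S_i,\quad i=1,\ldots,n+1.
\end{equation}
Hence $\mu_i-\mu_{n+1}=c_i-q(y)$ for $i\leq n$. By (\ref{eq:region}), $y\in C_\alpha$ if and only if at least $k$ of the $c_i$ are at least $q(y)$, that is, if and only if the $k$-th largest of them is. This is (\ref{eq:main}).

Parts (a)--(c) are (\ref{eq:main}) with $q(y)=(1-\eta)y$, $-(1+\eta)y$, and $y^2$, respectively. In (a) and (b) we have $c_i=q(a_i)$, with $q$ increasing in (a) and decreasing in (b).
\end{proof}

\noindent\textbf{Remark.} When $\gamma=-1$ in (c), the $c_i$ are the radicands in Example~\ref{ex:c}. HN restrict $\delta$ only to make all of them non-negative. (For that purpose, the two index sets in their condition should be interchanged.) If all the $c_i$ are non-negative, (c) gives the non-empty interval $[-a_{(r)},a_{(r)}]$ with $a_i=\sqrt{c_i}$. Our proof needs no restriction because it takes a single square root, after the counting is done.

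\bigskip

\noindent\textbf{Remark.} For completeness, we recall the usual proof that $C_\alpha$ is \emph{finite-sample valid}, meaning that it contains $Y_{n+1}$ with probability at least $1-\alpha$ whenever the observations are exchangeable. Fix the parameters in advance and compute the scores at the true $Y_{n+1}$. Call an index $i$ extreme if at most $k$ of the $n+1$ scores are at least $\mu_i$. There are at most $k$ extreme indices, as one sees by considering the one with the smallest score. By exchangeability, $n+1$ is extreme with probability at most $k/(n+1)\leq\alpha$, and this event is exactly $\{Y_{n+1}\notin C_\alpha\}$.

If $\delta$ is chosen from $(Z^n,X_{n+1})$, Theorem~\ref{thm:main} still holds, but validity can fail. For example, take $n=1$, $\alpha=1/2$, $\gamma=-1$, and $\delta=1+Y_1^2/(S_2-S_1)$ in (c). Then $c_1=0$ and $C_\alpha=\{0\}$, which has coverage zero when the data have a joint density.

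\bigskip

HN's Theorem~6 states that no finite-sample valid prediction interval has the shortest mean length. In their proof, this means that no $d\in(0,\infty)$ is the least mean length of a valid interval irrespective of the distribution. They argue by comparison with an interval between two order statistics, using moment bounds for sample extremes. The next theorem gives the statement in the same sense without either tool. Like theirs, it allows the distribution to vary in the comparison.

\begin{thm}
\label{thm:length}
Fix $n\geq1$ and $0<\alpha<1$. If a finite-sample valid $100(1-\alpha)\%$ prediction interval has mean length $d\in(0,\infty)$ under some distribution, then some such interval has mean length $d/2$ under some distribution.
\end{thm}

\begin{proof}
Double every response, apply the given interval to the doubled data, and halve its endpoints. Doubling preserves exchangeability, and the new interval contains $Y_{n+1}$ exactly when the given one contains $2Y_{n+1}$. Hence the new interval is valid. Its mean length is $d/2$ when the doubled data have the given distribution.
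\end{proof}

\section{Illustration}

Table~\ref{table:1} applies (\ref{eq:main}) to the data of Section~2, where $r=3$. The last row changes Example~\ref{ex:c} by taking $X_5=1$ and $\delta=6$. Two radicands are then negative, so HN's intervals cannot all be formed, but (\ref{eq:main}) applies unchanged.

\begin{table}[!ht]
\begin{center}
\begin{tabular}{l|cccc}
\hline
Setting & $q(y)$ & $(c_1,c_2,c_3,c_4)$ & $c_{(3)}$ & $C_\alpha$\\
\hline
Example~\ref{ex:a} & $y$ & $(1,2,3,4)$ & $3$ & $(-\infty,3]$\\
Example~\ref{ex:b} & $-3y$ & $(-6,-9,-12,-15)$ & $-9$ & $[3,\infty)$\\
Example~\ref{ex:c} & $y^2$ & $(1,4,9,16)$ & $9$ & $[-3,3]$\\
Example~\ref{ex:c}, modified & $y^2$ & $(-4,-1,4,11)$ & $4$ & $[-2,2]$\\
\hline
\end{tabular}
\end{center}
\caption{Exact $60\%$ conformal prediction regions from Theorem~\ref{thm:main}.}
\label{table:1}
\end{table}

\section{Concluding remarks}

Formula (\ref{eq:main}) explains why HN's measure works. The region is a sublevel set of a polynomial $q$ that the user chooses, and the data enter only through the level $c_{(r)}$. The user therefore controls the shape, and the computation amounts to finding one order statistic.

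The formula also shows the limits of the measure. The interval in (c) is centered at zero whatever the new feature is. The half-lines in (a) and (b) are order-statistic intervals for $Y_i-h(X_i)$, shifted by $h(X_{n+1})$, where $h(x)=(\gamma+\delta)s(x)/(\eta-\beta_1)$. Up to conventions on ranks and endpoints, they are thus instances of the transformation method of Hong (2026b).

\section{Appendix}

In unsupervised learning, the observations are real numbers $X_1,\ldots,X_n$, and $C_\alpha$ is again defined by (\ref{eq:region}). HN use the measure
\begin{equation}
\label{eq:M2}
M(B,x)=\lambda x^2+\theta x+\kappa\sum_{x'\in B}x'.
\end{equation}
This is (\ref{eq:M}) with $\gamma=\delta=0$ and $(\beta_2,\beta_1,\eta)=(\lambda,\theta,\kappa)$, with the observations in the role of the responses. The next theorem is the corrected form of their Theorems~8--10.

\begin{thm}
Let $0<\alpha<1$ and $k\geq1$, and let $M$ be given by (\ref{eq:M2}).
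\begin{enumerate}
\item[(a)] If $(\lambda,\theta,\kappa)=(0,1,-1)$, then $C_\alpha=(-\infty,X_{(r)}]$.
\item[(b)] If $(\lambda,\theta,\kappa)=(0,-1,1)$, then $C_\alpha=[X_{(k)},\infty)$.
\item[(c)] If $\lambda=1$ and $\theta=0$, then $C_\alpha=[a_{(k)},b_{(r)}]$, where $a_i=\min\{X_i,\kappa-X_i\}$ and $b_i=\max\{X_i,\kappa-X_i\}$.
\end{enumerate}
\end{thm}

\begin{proof}
Parts (a) and (b) are cases of Theorem~\ref{thm:main}(a) and (b). In (c), $q(x)=(x-\kappa/2)^2-\kappa^2/4$ and $c_i=q(X_i)$. With $R_i=|X_i-\kappa/2|$, the inequality in (\ref{eq:main}) becomes $|x-\kappa/2|\leq R_{(r)}$. Since $a_i=\kappa/2-R_i$ and $b_i=\kappa/2+R_i$, its solution set is $[a_{(k)},b_{(r)}]$.
\end{proof}

\noindent\textbf{Remark.} In (c), HN print $-(\kappa+X_i)$ in place of $\kappa-X_i$. To check the sign, take $n=1$, $\alpha=1/2$, $X_1=0$, and $\kappa=1$. Then $\mu_1=x$ and $\mu_2=x^2$, so $C_\alpha=[0,1]$, whereas the printed formula gives $(-1,0)$.

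\section*{References}
\begin{description}

\item{} Angelopoulos, A.N., Barber, R.F.~and Bates, S.~(2024). \emph{Theoretical Foundations of Conformal Prediction}. \url{https://arxiv.org/abs/2411.11824}.

\item{} Ashouritaklimi, K., Cortinovis, S.~and Caron, F.~(2026). Robust Bayes-assisted conformal prediction. \url{https://arxiv.org/abs/2607.04236}.

\item{} Hong, L.~(2026a). Conformal prediction of future insurance claims in the regression problem. \emph{European Actuarial Journal}. \url{https://arxiv.org/abs/2503.03659}.

\item{} Hong, L.~(2026b). A new strategy for model-free valid prediction of future insurance severity in supervised learning. \url{https://arxiv.org/abs/2601.21153}.

\item{} Hong, L.~and Nasreddine, N.R.~(2025). On some practical challenges of conformal prediction. \url{https://arxiv.org/abs/2510.10324}. Theorem numbers refer to the revised version.

\item{} Lei, J., G'Sell, M., Rinaldo, A., Tibshirani, R.J.~and Wasserman, L.~(2018). Distribution-free predictive inference for regression. \emph{Journal of the American Statistical Association}~113(523), 1094--1111.

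\item{} Papadopoulos, H., Proedrou, K., Vovk, V.~and Gammerman, A.~(2002). Inductive confidence machines for regression. \emph{Machine Learning: ECML 2002}. Springer, 345--356.

\item{} Shafer, G.~and Vovk, V.~(2008). A tutorial on conformal prediction. \emph{Journal of Machine Learning Research}~9, 371--421.

\item{} Vovk, V., Gammerman, A.~and Shafer, G.~(2005). \emph{Algorithmic Learning in a Random World}. New York: Springer.

\end{description}

\end{document}
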